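# Learning Lipschitz Feedback Policies from Demonstrations: Lyapunov Exponents Determine the Sample Complexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this work, we determine how many expert demonstrations are needed to learn a controller that holds an unknown $n$-dimensional Lipschitz system within distance $\rho$ of the expert's attractor. Covering bounds ask for about $\rho^{-n}$ demonstrations. We prove that the answer is $\rho^{-D+o(1)}$, where $D$ is a Kaplan–Yorke-type expression in the Lyapunov exponents of the expert's closed loop. The result applies to smooth invertible closed loops with an exponentially attracting, porous attractor, which may be an equilibrium, a torus or a strange attractor. Lipschitz-constrained loss minimization attains this rate and is robust to adversarial measurements. No learner improves on it, even with memory, randomization and online adaptation. We also find the dependence on the length of the demonstrations, and show that noise in the recorded inputs changes $D$ to $D+2$. For equilibria, our bounds match up to constants whenever $D>0$. Finally, finitely many demonstrations guarantee exact exponential stabilization if and only if the closed-loop Jacobian is diagonalizable and all its eigenvalues have the same modulus.

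## I. Introduction

A policy learned from demonstrations must correct its own errors, including at states that the expert rarely visits. Al Makdah, Krishnan and Pasqualetti [1] address this by fitting the demonstrations under a Lipschitz constraint. Their learned closed loop converges to a neighborhood of the target, whose size is bounded through the covering radius of the data. The resulting sample complexity has exponent $n$. It treats a trajectory as no more useful than its initial state, and they observe that their estimate degrades as the trajectories get longer.

Two effects are missing from this account. Trajectories accumulate near the target, which is where accuracy is needed. However, they arrive along the slowly contracting directions, and leave the fast directions unobserved. This leads to two questions: (i) how many trajectories does closed-loop stability require, and (ii) can any method do better than Lipschitz-constrained learning?

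**Related work.**
*Closed-loop guarantees:* Imitation of incrementally stable experts is analyzed in [2], [3]. Simchowitz, Pfrommer and Jadbabaie [4] show that errors can compound exponentially when the data miss a direction, and that well-spread data prevent this for smooth experts. Action chunking and noise injection are studied as remedies in [5]. Koochakzadeh and Makin [6] obtain sharp bounds for a prescribed controller architecture in terms of a supplied coverage coefficient. Their residual radius scales with the ambient dimension, as does the covering bound of [7]. Fewer trajectories suffice when the initial states are designed [8] or the system is known and feedback linearizable [9]. Experiments on periodic gaits also show that very little data can be enough [10]. Here we compute the coverage that passive demonstrations provide, and prove that it limits every controller.

*Dimension theory:* Formulas in the Lyapunov exponents estimate the dimension of an attractor [11], [12], and the time an orbit takes to cover a fractal is studied in [13]. Stabilization requires covering the states around the attractor, and our exponent can be positive even for a single point. Our lower bound confronts the controller with fresh uncertainty at each step, an idea found in [14] and [4]. It also uses the standard tools of Pliss times and tempered estimates [15].

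**Contributions.** Our main contribution is the minimax exponent of Lipschitz imitation learning in closed loop. More specifically, we prove (i) a robust stability guarantee for the scheme of [1] from $\rho^{-D-\varepsilon}$ demonstrations, (ii) a matching lower bound for all causal controllers, (iii) the corresponding results for short demonstrations and noisy records, and (iv) a sharper characterization for equilibria, including exact stabilization.

**Notation.** We write $\|\cdot\|$ for Euclidean and operator norms, $B_h(x)$ for a closed ball, $\mathrm{lip}$ for the Lipschitz constant, and $s_+=\max\{s,0\}$. The positive constants $c,C$ may change between occurrences, and never depend on $\rho$, $N$ or $T$. The symbol $\asymp$ denotes equality up to such constants.

## II. Problem formulation and outline of the approach

### A. Problem setup

Consider the system
$$x_{t+1}=f(x_t,u_t),\qquad y_t=x_t+\delta_t,\qquad \|\delta_t\|\le\zeta, \tag{1}$$
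with state $x_t\in\mathbb R^n$, input $u_t\in\mathbb R^m$ and measurement $y_t$. An expert policy $\pi^*:\mathbb R^n\to\mathbb R^m$ induces the closed loop $F(x)=f(x,\pi^*(x))$. The region of interest is a compact set $X$ with $\mathrm{Vol}(X\cap B_h(x))\ge ch^n$ for all $x\in X$ and $h\le1$.

**Assumption II.1 (*System properties*).**

(i) ***Lipschitz actuation and expert:*** $f$ is $\ell$-Lipschitz in $u$, and $\mathrm{lip}(\pi^*)\le\alpha$.

(ii) ***Trapping region:*** $F$ is a $C^2$ diffeomorphism of a neighborhood of $X$ onto its image, and $F(X)\subset\mathrm{int}\,X$.

(iii) ***Exponential attraction:*** Let $\Lambda=\bigcap_{t\ge0}F^t(X)$ and $d(x)=\mathrm{dist}(x,\Lambda)$. There are $M\ge1$ and $\beta\in(0,1)$ such that $d(F^t(x))\le M\beta^td(x)$ on $X$. $\square$

Let $\mu$ be an ergodic $F$-invariant probability measure on $\Lambda$, with Lyapunov exponents $\lambda_1\ge\dots\ge\lambda_n$. Its fastest contraction rate and its volume contraction rate are
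$$a_\mu=-\lambda_n=\lim_{t\to\infty}\frac1t\int\log\|(DF^t)^{-1}\|\,d\mu,\qquad J_\mu=-\sum_i\lambda_i=-\int\log|\det DF|\,d\mu .$$

**Assumption II.2 (*Attractor properties*).** There are $b>0$ and $\kappa_0\in(0,1]$ such that:

(i) ***Contracting direction:*** $a_\mu>b$ for every ergodic $\mu$.

(ii) ***Porosity:*** If $z\in\Lambda$, $\|v\|\le1$ and $\sup_k e^{bk}\|DF^k(z)v\|<\infty$, then $\max_{|\varsigma|\le1}d(z+\varsigma v)\ge\kappa_0\|v\|$. $\square$

Porosity says that strongly contracted directions lead out of the attractor. It is needed only for the lower bound. For an equilibrium it holds with $\kappa_0=1$, and Section VI gives other examples.

The dataset consists of $N$ expert trajectories, whose initial states are drawn independently and uniformly from $X$. We record
$$x_t^{(i)}=F^t(x_0^{(i)}),\qquad u_t^{(i)}=\pi^*(x_t^{(i)})+\sigma w_t^{(i)},\qquad 0\le t\le T,$$
where $T$ may be infinite and the $w_t^{(i)}$ are independent standard Gaussian vectors. The case $\sigma=0$ is that of [1].

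A *learner* measurably maps the dataset and a random seed to a causal controller $u_t=k_t(y_0,\dots,y_t)$. We measure closed-loop error by
$$e_t=d(x_t)+\|u_t-\pi^*(x_t)\|.$$
The second term requires the controller to reproduce the expert's motion along $\Lambda$. A controller is *$(K,\rho)$-stabilizing* if, when $\zeta=0$, every trajectory starting in $X$ stays in $X$ and satisfies
$$e_t\le K\,d(x_0)+\rho\qquad\text{for all }t\ge0. \tag{2}$$

### B. Outline of the approach

The scheme of [1] minimizes an imitation loss subject to $\mathrm{lip}(\pi)\le\alpha$. For $\sigma=0$ the expert is feasible and fits every record. The minimizers are therefore the policies satisfying
$$\mathrm{lip}(\widehat\pi)\le\alpha,\qquad \widehat\pi(x_t^{(i)})=u_t^{(i)}\quad\text{for all }i,t. \tag{3}$$
We extend them to $\mathbb R^n$ by Kirszbraun's theorem, and use (3) also when $T=\infty$.

Stability requires the policy error at $x$ to be only a small fraction of $\max\{d(x),\rho\}$. The hardest sets to cover are thus balls of radius about $\rho$ near $\Lambda$. Under backward iteration, such a ball stays in $X$ for about $\log(1/\rho)/a_\mu$ steps, and its volume grows by $e^{J_\mu}$ per step. For demonstrations of length $T=\lfloor\tau\log(1/\rho)\rfloor$ with $\tau\in[0,\infty]$, this suggests the exponent
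$$D(\tau)=\sup_{\mu\text{ ergodic}}D_\mu(\tau),\qquad D_\mu(\tau)=n-(J_\mu)_+\min\{\tau,1/a_\mu\}. \tag{4}$$
Since $J_\mu\le na_\mu$, we have $0\le D(\tau)\le n=D(0)$. For $\tau\ge1/b$ the exponent equals
$$D=\sup_{\mu\text{ ergodic}}\min\Big\{n,\;n-1+\frac{\lambda_1+\dots+\lambda_{n-1}}{|\lambda_n|}\Big\}. \tag{5}$$
This is the last branch of the Kaplan–Yorke formula [11]. It applies here even when $\lambda_1+\dots+\lambda_{n-1}<0$, where the dimension formula uses a different branch.

## III. Robust closed-loop stability of the learned policy

In this section, we use Assumptions II.1 and II.2-(i). We first show that relative accuracy suffices for stability.

**Lemma III.1 (*Stability from relative accuracy*).** *There are $\eta_0,w_1>0$, $K_1\ge1$ and $\beta_0\in(0,1)$, depending only on $F,X,\ell$, with the following property. Let $x_0\in X$ and $0\le w\le w_1$. If $\|u_t-\pi^*(x_t)\|\le\eta_0d(x_t)+w$ whenever $x_t\in X$, then the trajectory stays in $X$ and $e_t\le K_1(\beta_0^td(x_0)+w)$.*

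Let $p_T(E)$ be the probability that one demonstration visits a set $E$, and let $v_T(E)$ be its expected number of visits.

**Lemma III.2 (*Coverage by one demonstration*).** *Fix $\eta\in(0,1]$, $\tau\in[0,\infty]$ and $\varepsilon>0$. For all $x\in X$ and $\rho\in(0,1)$, with $T=\lfloor\tau\log(1/\rho)\rfloor$,*
$$p_T\big(B_{\eta\max\{d(x),\rho\}}(x)\big)\ge c\,\rho^{D(\tau)+\varepsilon}.$$

For noisy records we use the following *averaging policy*, which has a parameter $\varepsilon>0$. Keep the records with $t\le\log(1/\rho)/b$, and take a maximal $\rho^2$-separated set $\mathcal N\subset X$. At each $z\in\mathcal N$, average the inputs recorded at the $\lceil\rho^{-2-\varepsilon/2}\rceil$ nearest states. Given $y$, apply the average stored at the point of $\mathcal N$ nearest to $y$.

**Theorem III.3 (*Sufficient number of demonstrations*).** *There are $K_0,w_0>0$, depending only on $F,X,\ell$, such that the following holds. Fix $\tau\in[0,\infty]$ and $\varepsilon>0$, let $\rho$ be sufficiently small, and let $T=\lfloor\tau\log(1/\rho)\rfloor$. Suppose that either*

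*(i) $\sigma=0$, $N\ge\rho^{-D(\tau)-\varepsilon}$, and $\widehat\pi$ is any solution of (3); or*

*(ii) $\sigma>0$, $N\ge\rho^{-D(\tau)-2-\varepsilon}$, and $\widehat\pi$ is the averaging policy.*

*Then, with probability at least $1-\exp(-\rho^{-\varepsilon/4})$, for every $x_0\in X$ and every disturbance sequence with $\alpha\zeta\le w_0$, the trajectory under $u_t=\widehat\pi(y_t)$ stays in $X$ and*
$$e_t\le K_0\big(\beta_0^t\,d(x_0)+\alpha\zeta\big)+\rho\qquad\text{for all }t\ge0. \tag{6}$$

The proofs are in Appendices A–C. In particular, $\widehat\pi$ is $(K_0,\rho)$-stabilizing. Taking $\rho=\alpha\zeta$, we see that about $\zeta^{-D}$ noiseless demonstrations make the learning term in (6) as small as the adversarial term.

## IV. Fundamental limits for arbitrary learners

We now show that (4) cannot be improved. Fix $F$, a Lipschitz policy $\pi_0$, and $B\in\mathbb R^{n\times m}$ with $\|B\|=1$. Let $\mathcal P(B,L)$ be the family of systems and experts
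$$f_\Delta(x,u)=F(x)+B\big(u-\pi^*_\Delta(x)\big),\qquad \pi_\Delta^*=\pi_0+\Delta, \tag{7}$$
where $\mathrm{lip}(\Delta)\le L$ and $\Delta=0$ on $\Lambda$. Every member has closed loop $F$, so Theorem III.3 applies uniformly to the family. The learner may know everything except $\Delta$. If $F(x)=g(x)+B\pi_0(x)$, then (7) is the plant $g(x)+Bu$ with an unknown matched drift, which the expert cancels.

The lower bound rests on regions that the data miss and that an input error can always reach.

**Definition IV.1 (*Gap function*).** A *$(\kappa,R,s)$-gap function* is a $1$-Lipschitz function $W$ on $\mathbb R^n$ with $0\le W\le\min\{d,3s\}$ and the following property. There is $z_0\in\Lambda$ with $B_s(z_0)\subset X$ such that, writing $z_t=F^t(z_0)$,
$$\max_{\|\theta\|\le1}W(x+hB\theta)\ge2\kappa h\qquad\text{for all }0\le t\le R,\ x\in B_s(z_t),\ h\in[s/R,s]. \tag{8}$$

**Lemma IV.2 (*Unobserved gaps prevent stabilization*).** *For $\kappa\in(0,1]$, $K\ge1$ and $q\in(0,1)$, there is an integer $R$ with the following property. Let $W$ be a $(\kappa,R,s)$-gap function, let $\rho\le s/R$, and let $v=v_T(\{W>0\})$. For every learner, there is a member of $\mathcal P(B,24/\kappa)$ on which its controller is $(K,\rho)$-stabilizing with probability at most*
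$$\frac q2+Nv\quad\text{if }\sigma=0,\qquad\qquad \frac q2+\frac{12s}{\kappa\sigma}\sqrt{Nv}\quad\text{if }\sigma>0.$$

**Lemma IV.3 (*Existence of rarely visited gaps*).** *Let Assumptions II.1 and II.2 hold, and let $B=I_n$. There is a constant $C_F$ with the following property. Fix an ergodic $\mu$, an integer $R\ge1$, $\tau\in[0,\infty]$ and $\varepsilon\in(0,1/4)$. For all small $\rho$, with $T=\lfloor\tau\log(1/\rho)\rfloor$, there is a $(\kappa_0/20,R,s)$-gap function satisfying*
$$R\rho\le s\le\rho^{1-3\varepsilon},\qquad v_T(\{W>0\})\le\rho^{D_\mu(\tau)-C_F\varepsilon}.$$

**Theorem IV.4 (*Necessary number of demonstrations*).** *Let Assumptions II.1 and II.2 hold, and let $L\ge480/\kappa_0$. Fix $K\ge1$, $q\in(0,1)$, $\tau\in[0,\infty]$ and $\varepsilon>0$. Let $\rho$ be sufficiently small and $T=\lfloor\tau\log(1/\rho)\rfloor$. Suppose that*
$$N\le\rho^{-D(\tau)+\varepsilon}\quad\text{if }\sigma=0,\qquad\qquad N\le\rho^{-D(\tau)-2+\varepsilon}\quad\text{if }\sigma>0.$$
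*Then, for every learner, there is a member of $\mathcal P(I_n,L)$ on which its controller is $(K,\rho)$-stabilizing with probability at most $q$.*

The proofs are in Appendices D and E. To combine the two theorems, fix $K\ge K_0$. Let $N^*(\rho)$ be the least $N$ for which some learner achieves (2) with probability at least $1/2$ on every member of $\mathcal P(I_n,L)$. Then
$$\lim_{\rho\to0}\frac{\log N^*(\rho)}{\log(1/\rho)}=\begin{cases}D(\tau),&\sigma=0,\\ D(\tau)+2,&\sigma>0.\end{cases}$$

The threshold on $L$ does not depend on the permitted overshoot $K$. Some threshold is necessary, since for small $L$ the policy $\pi_0$ stabilizes every member by Lemma III.1. We do not require the experts to minimize a strongly convex cost, as [1] does. If $\pi_0$ is optimal for a stage cost $c(x,u)$, then $\pi^*_\Delta$ is optimal for $c(x,u-\Delta(x))$, but this cost need not be convex.

## V. Stabilization to an equilibrium

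We now take $\Lambda=\{0\}$ and $\sigma=0$, as in [1]. In this case we can sharpen the rates and replace full actuation by controllability.

Let $A=DF(0)$ have eigenvalues $\omega_1,\dots,\omega_n$, ordered by decreasing modulus. Let $\nu+1$ be the size of the largest Jordan block among the eigenvalues of least modulus. Formula (5) becomes
$$D=\sum_{i=1}^n\Big(1-\frac{\log|\omega_i|}{\log|\omega_n|}\Big).$$
For $T\in\{0,1,\dots,\infty\}$, define
$$Q(\rho,T)=\max\Big\{\rho^{-n}|\det A|^T,\;\rho^{-D}\big(\log\tfrac1\rho\big)^{\nu(n-D)}\Big\}.$$

**Theorem V.1 (*Sharp bounds at an equilibrium*).** *Let Assumption II.1 hold with $\Lambda=\{0\}$, and let $q\in(0,1/2]$. In (i) and (ii), $T$ is arbitrary and $\rho$ is sufficiently small.*

***(i) Sufficiency:*** *If $D>0$ and $N\ge CQ(\rho,T)\log(1/q)$, then with probability at least $1-q$ every solution of (3) satisfies (6). If $D=0$, the same holds with $\log(1/q)+\log\log(1/\rho)$ in place of $\log(1/q)$.*

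***(ii) Necessity:*** *Let $(A,B)$ be controllable. There is $L$, depending only on $(A,B)$, such that for every $K\ge1$ there is $c>0$ with the following property. If $N\le cQ(\rho,T)$, every learner achieves (2) with probability at most $q$ on some member of $\mathcal P(B,L)$. This remains true if $e_t$ is replaced by $\|x_t\|$.*

***(iii) Exact stabilization:*** *If $D=\nu=0$, $T=\infty$ and $N\ge C\log(1/q)$, then with probability at least $1-q$ every solution of (3) satisfies (6) with $\rho=0$.*

The proof is in Appendix F. Each additional step of the demonstrations multiplies the required number of them by $|\det A|<1$. This exponential gain lasts until $T\approx\log\rho/\log|\omega_n|$. Beyond that length, further steps help by at most a constant factor when $D>0$.

Unless $D=\nu=0$, we have $Q(\rho,\infty)\to\infty$ as $\rho\to0$. By (ii), no finite $N$ then guarantees $\|x_t\|\le K\|x_0\|$, for any $K$. The condition in (iii) is therefore also necessary.

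## VI. Examples

### A. Linear feedback

The vehicle of [1] consists of two identical double integrators. With the same gain on both axes, the closed loop has two poles $\omega_1,\omega_2$, each repeated twice. Assume that they are nonzero, and let $X$ be a sublevel set of a quadratic Lyapunov function. For $T=\infty$, Theorem V.1 gives the following counts, in place of the covering estimate $\rho^{-4}$.

| Poles on each axis | Demonstrations needed |
|---|---|
| Complex pair | Bounded as $\rho\to0$ |
| Double real pole | $\log^4(1/\rho)$, up to a $\log\log$ factor |
| Real, $\lvert\omega_1\rvert>\lvert\omega_2\rvert$ | $\rho^{-2(1-\log\lvert\omega_1\rvert/\log\lvert\omega_2\rvert)}$ |

For instance, the poles $0.9$ and $0.8$ give $D\approx1.06$.

### B. Recurrent motions

Let $\Lambda$ be a smooth $k$-torus on which $F$ is a rotation, with an invariant normal bundle contracted uniformly at rates $0<a_1\le\dots\le a_{n-k}$. For $b<a_1$, the vectors in Assumption II.2-(ii) are those of the normal bundle. They are uniformly transverse to $\Lambda$, so porosity holds, and
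$$D=k+\sum_{i=1}^{n-k}\Big(1-\frac{a_i}{a_{n-k}}\Big).$$
The intrinsic dimension $k$ is thus the right exponent exactly when all normal rates agree.

For a chaotic example, take the solenoid $F(\vartheta,w)=(2\vartheta,\gamma w+e^{\mathrm i\vartheta}/2)$ on a solid torus, with $|w|\le1$ and $0<\gamma\le1/4$. Its attractor is a union of uniformly Lipschitz graphs over $\vartheta$, so $d$ is comparable to the distance within each disk. In a disk, $\Lambda$ is covered by $2^k$ smaller disks of radius $\gamma^k$, separated by at least $\gamma^{k-1}/2$. These facts give exponential attraction and porosity. The exponents are $\log2,\log\gamma,\log\gamma$, and so $D=1+\log2/\log(1/\gamma)$.

## VII. Conclusion

In this paper, we showed that the Lyapunov spectrum of the expert's closed loop determines the sample complexity of Lipschitz imitation learning. With noiseless records, Lipschitz-constrained loss minimization attains the optimal exponent. The lower bounds concern the uniform guarantee (2) when only a Lipschitz bound is known. They do not exclude better rates under curvature bounds, or eventual convergence of an adaptive controller after a large transient. Nonsmooth closed loops, and underactuated systems with general attractors, remain open.

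## Appendix

Throughout, $G=F^{-1}$. Since $\Lambda\subset F(\mathrm{int}\,X)$, the map $G$ is $C^2$ on a neighborhood of $\Lambda$ contained in $F(X)$, and $G(\Lambda)=\Lambda$.

### A. Proof of Lemma III.1

Choose $k$ with $M\beta^k\le1/2$, and let $V(x)=\sum_{j<k}d(F^j(x))$. On $X$, this function has a finite Lipschitz constant $\ell_V$. With $M'=M/(1-\beta)$, it satisfies
$$d\le V\le M'd,\qquad V\circ F\le V-d/2 .$$
Choose $\eta_0\le1$ and $w_1$ such that $\ell\ell_V\eta_0\le1/4$ and $\ell(\eta_0\,\mathrm{diam}X+w_1)<\mathrm{dist}(F(X),\mathbb R^n\setminus X)$.

If $x_t\in X$, then $\|x_{t+1}-F(x_t)\|\le\ell(\eta_0d(x_t)+w)$. Hence $x_{t+1}\in X$ and
$$V(x_{t+1})\le\beta_0V(x_t)+\ell\ell_Vw,\qquad\beta_0=1-1/(4M').$$
Iterating this inequality and using $e_t\le2d(x_t)+w$ proves the lemma. $\blacksquare$

### B. Proof of Lemma III.2

We may assume $\tau\le1/b$. Let $g=n-D(\tau)$ and $h=\max\{d(x),\rho\}$. The initial state alone gives
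$$p_T(B_{\eta h}(x))\ge c\min\{h,1\}^n, \tag{9}$$
which settles the case $g=0$. Suppose that $g>0$. Then $\tau>0$, and every ergodic $\mu$ satisfies $J_\mu\ge ga_\mu$ and $J_\mu\ge g/\tau$.

We use the semi-uniform ergodic theorem [16], [17]. It states that if $(\varphi_k)$ is a subadditive sequence of continuous functions over a continuous self-map of a compact metric space, and $\lim_k\frac1k\int\varphi_k\,d\mu\le0$ for every ergodic $\mu$, then $\varphi_k\le\varepsilon k+C$ uniformly for each $\varepsilon>0$.

All invariant measures on $X$ are carried by $\Lambda$. The theorem thus applies to both
$$\log|\det DF^k|+g\log\|(DF^k)^{-1}\|\qquad\text{and}\qquad\log|\det DF^k|+gk/\tau.$$
It gives, for all $k\ge0$ and $w\in F^k(X)$,
$$|\det DG^k(w)|\ge c\,e^{-\varepsilon k}\max\{\|DG^k(w)\|,e^{k/\tau}\}^g. \tag{10}$$

Choose $r_0\le1$ such that, for all $z\in\Lambda$, the ball $B_{r_0}(z)$ lies in $F(X)$ and $\log|\det DG|$ oscillates by at most $\varepsilon$ on it. By (9), we may assume $h\le r_0/2$. Let $z\in\Lambda$ be nearest to $x$, and let $Y=B_{2h}(z)\supset B_{\eta h}(x)$.

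Let $k$ be the first index at which either $k=\lfloor\tau\log(1/h)\rfloor$ or $G^k(Y)\not\subset B_{r_0}(G^k(z))$. Then $k\le T$, and $G^k$ is defined on $Y$ with values in $X$. In the first case, $e^{k/\tau}\ge c/h$. In the second, the mean value inequality gives $w\in Y$ with $\|DG^k(w)\|\ge r_0/(2h)$.

Moreover, $\log|\det DG^k|$ oscillates by at most $\varepsilon k$ on $Y$. By (10), everywhere on $Y$,
$$|\det DG^k|\ge c\,e^{-2\varepsilon k}h^{-g}\ge c\,h^{-g+2\varepsilon\tau}.$$
The initial states that reach $B_{\eta h}(x)$ at time $k$ therefore have volume at least $ch^{D(\tau)+2\varepsilon\tau}\ge c\rho^{D(\tau)+2\varepsilon\tau}$. Since $\varepsilon$ is arbitrary, the lemma follows. $\blacksquare$

### C. Proof of Theorem III.3

We may again assume $\tau\le1/b$. Fix $\eta>0$ with $(4\alpha+1)\eta\le\min\{\eta_0,1/K_1\}$. The net $\mathcal N$ has $O(\rho^{-2n})$ points. By Lemma III.2, one demonstration visits each ball $Y_z=B_{\eta\max\{d(z),\rho\}}(z)$, $z\in\mathcal N$, with probability at least $c\rho^{D(\tau)+\varepsilon/4}$.

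*(i) Noiseless records:* Every $Y_z$ is visited, except with probability $O(\rho^{-2n})\exp(-c\rho^{-3\varepsilon/4})$. For small $\rho$, each $x\in X$ is then within $\eta(d(x)+2\rho)$ of a recorded state. By (3), for $\|\delta\|\le\zeta$,
$$\|\widehat\pi(x+\delta)-\pi^*(x)\|\le\alpha\zeta+2\alpha\eta(d(x)+2\rho).$$

*(ii) Noisy records:* We use Chernoff's bound and, conditionally on the states, the Gaussian tail bound. Except with probability $O(\rho^{-2n})\exp(-c\rho^{-\varepsilon/2})$, each $Y_z$ contains at least $\lceil\rho^{-2-\varepsilon/2}\rceil$ recorded states, and each averaged noise has norm at most $\eta\rho$. The average stored at $z$ is then within $\alpha\eta(d(z)+\rho)+\eta\rho$ of $\pi^*(z)$. The net point nearest to $x+\delta$ is within $2\zeta+\rho^2$ of $x$. Hence
$$\|\widehat\pi(x+\delta)-\pi^*(x)\|\le4\alpha\zeta+\alpha\eta(d(x)+2\rho)+\eta\rho .$$

In both cases, Lemma III.1 applies with $w=4\alpha\zeta+\rho/K_1$. This gives (6) with $K_0=4K_1$ and $w_0=w_1/8$. $\blacksquare$

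### D. Proof of Lemma IV.2

*(a) A random drift:* For $j\in\mathbb Z$, let $\phi_j$ be the tent function supported on $[2^{j-1},2^{j+1}]$ with peak $\phi_j(2^j)=2^j$. Then $\sum_j\phi_j(w)=w$ for $w\ge0$. On each dyadic interval, the two nonzero tents have slopes $-1$ and $2$. Let the vectors $\theta_j$ be independent and uniform in the unit ball of $\mathbb R^m$, and set
$$\Delta(x)=\frac8\kappa\sum_j\phi_j(W(x))\,\theta_j .$$
Then $\mathrm{lip}(\Delta)\le24/\kappa$, $\|\Delta\|\le24s/\kappa$, and $\Delta=0$ on $\{W=0\}\supset\Lambda$.

Let $K'=K/\kappa+1$, and choose an integer $H$ with $4^H>K'$. Let $\ell_F\ge1$ be a Lipschitz constant of $F$ on $X$, and set $K''=(1/\kappa+HK')\ell_F^H$ and $p=(\kappa/2)^m$. Choose integers $I$ and $R$ with
$$(1-p^H)^I\le q/2,\qquad R\ge\max\{H,\;(K''+8K'/\kappa)(4K')^I\}.$$

*(b) One trial:* Fix a deterministic causal controller, and let $r=(4K')^is/R$ for some $0\le i<I$. By (8) with $h=r/\kappa$, there is $x_0\in B_{r/\kappa}(z_0)\subset X$ with $W(x_0)\ge r$. Run the controller from this state.

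Say that a *violation* occurs at time $t$ if $x_t\notin X$ or $e_t>K'r$. Since $Kd(x_0)+\rho\le K'r$, a violation contradicts (2). If no violation occurs before time $t\le H$, then (7) gives
$$\|x_t-z_t\|\le K''r. \tag{11}$$
We continue the trial as long as there is no violation and $W$ at least quadruples at every step.

Suppose that the trial reaches time $t<H$, and let $w=W(x_t)$. If $x_t\notin X$ or $w>K'r$, there is a violation, because $W\le d$. Otherwise, $\Delta(x_t)$ involves only the indices with $w/2<2^j<2w$. None of them was used earlier in the trial, so these $\theta_j$ are independent of $x_0,\dots,x_t$ and $u_t$.

One of these indices has $\phi_j(w)\ge w/2$. Conditioning on the other vector, if there is one, we can write
$$x_{t+1}=\bar x-hB\theta_j,\qquad r\le4w/\kappa\le h\le8K'r/\kappa,$$
with $\bar x$ and $h$ fixed. There are two cases.

- If $\|\bar x-z_{t+1}\|>(K''+8K'/\kappa)r$, then (11) fails at time $t+1$. Hence a violation has occurred at time $t$.
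- Otherwise $\bar x\in B_s(z_{t+1})$, and (8) gives $\bar\theta$ with $W(\bar x+hB\bar\theta)\ge2\kappa h$. With probability at least $p$ we have $\|\theta_j+\bar\theta\|\le\kappa$, and then $W(x_{t+1})\ge\kappa h\ge4w$.

After $H$ quadruplings we have $W(x_H)>K'r$. Thus the trial ends in a violation with probability at least $p^H$.

*(c) Independent trials and the data:* The trial at scale $r$ uses only indices with $r/2<2^j<2K'r$. These ranges are disjoint for the $I$ trials, so their outcomes are independent. The event that no trial ends in a violation has probability at most $q/2$. This measurable event contains the event that the controller is $(K,\rho)$-stabilizing.

The same bound holds for a learner trained on data generated with $\Delta=0$, since its controller is independent of $(\theta_j)$. We now compare those data with the true data. The recorded states have the same law for every $\Delta$, and the recorded inputs differ only on $\{W>0\}$.

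For $\sigma=0$, the total variation distance between the two data laws is at most $Nv$. For $\sigma>0$, their relative entropy is at most $Nv(24s/\kappa)^2/(2\sigma^2)$. Pinsker's inequality then bounds the distance by $12s\sqrt{Nv}/(\kappa\sigma)$. The claimed bound therefore holds on average over $(\theta_j)$, and hence for some realization.

Finally, suppose that $\Lambda=\{0\}$. We may then use $\|x_t\|$ instead of $e_t$ to define a violation. Indeed, the first case in (b) directly gives $\|x_{t+1}\|>K''r\ge K'r$. $\blacksquare$

### E. Proofs of Lemma IV.3 and Theorem IV.4

Write $a=a_\mu$, $J=J_\mu$ and $\kappa=\kappa_0/20$. Choose $a_\pm$ with $\max\{b,a_+/2\}<a_-<a<a_+$.

*(a) Choice of an orbit and a time:* For $z\in\Lambda$, let
$$P_0(z)=\sup_{k\ge0}e^{-a_+k}\|DF^k(z)^{-1}\|,\qquad P(z)=\sup_{l\ge0}e^{-a_-l}P_0(F^l(z)).$$
By the subadditive ergodic theorem, $P_0$ is finite $\mu$-almost everywhere. By the chain rule, $\log P_0\circ F-\log P_0$ is bounded. Birkhoff's theorem and Poincaré recurrence then give $\frac1l\log P_0(F^l(z))\to0$. Hence $P$ is also finite almost everywhere.

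Let $g_0=\log\max_\Lambda\|DG\|\ge a$, and choose $P_*$ with $\mu\{P>P_*\}<(a-a_-)/g_0$. Write $z_k=F^k(z_0)$ for $k\in\mathbb Z$, and $m_t=\|DG^t(z_0)\|$. By the ergodic theorems for $G$, we can fix $z_0$ such that
$$\tfrac1t\log m_t\to a,\qquad\tfrac1t\log|\det DG^t(z_0)|\to J,$$
and such that the times with $P(z_{-t})>P_*$ have density $\mu\{P>P_*\}$.

We claim that, for small $\rho$, the interval $[1-2\varepsilon,1-\varepsilon]\cdot\log(1/\rho)/a$ contains an integer $t$ with
$$m_j\le m_te^{-a_-(t-j)}\quad(0\le j\le t),\qquad P(z_{-t})\le P_*. \tag{12}$$
The running maximum of $\log m_t-a_-t$ equals $(a-a_-)t+o(t)$. It increases only at times satisfying the first condition, and by at most $g_0$ each time. Those times therefore fill a fraction at least $(a-a_-)/g_0-o(1)$ of the interval. This exceeds the fraction on which the second condition fails, which proves the claim. Fix such a $t$ for each $\rho$.

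*(b) Backward iteration is nearly affine:* Let $s=\varrho/m_t$, where $\varrho>0$ will be small but independent of $\rho$. Fix $0\le i\le R$. For $0\le l\le t+i$ and $\|\xi\|\le3$, let
$$\Phi_l(\xi)=G^{t+i-l}(z_i+s\xi)-z_{l-t},\qquad L_l=s\,DG^{t+i-l}(z_i).$$
By (12) and the chain rule, there are $c,C_1$, independent of $\varrho$ and $t$, such that
$$\|L_0\|\ge c\varrho,\qquad\|L_l\|_{C^2}\le\tfrac12C_1\varrho\,e^{-a_-l}.$$
Here $C^2$ norms are taken on $B_3(0)$. We claim that, for small $\varrho$, each $\Phi_l$ is well defined and
$$\|\Phi_l\|_{C^2}\le C_1\varrho\,e^{-a_-l},\qquad\|\Phi_l-L_l\|_{C^2}\le C\varrho^2e^{-a_-l}. \tag{13}$$

Write $G(z_{k-t}+v)=z_{k-1-t}+DG(z_{k-t})v+E_k(v)$. Since $G$ is $C^2$, we have $\|E_k\circ\Phi\|_{C^2}\le C\|\Phi\|_{C^2}^2$ for all sufficiently small maps $\Phi$. Starting from $\Phi_{t+i}=L_{t+i}$, variation of constants gives
$$\Phi_l-L_l=\sum_{k=0}^{t+i-l-1}DF^k(z_{l-t})^{-1}\,E_{l+k+1}\circ\Phi_{l+k+1}.$$
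If the first bound in (13) holds for all indices above $l$, the right side has $C^2$ norm at most
$$\sum_{k\ge0}P_*e^{a_+k+a_-l}\cdot CC_1^2\varrho^2e^{-2a_-(l+k)}\le C\varrho^2e^{-a_-l},$$
because $a_+<2a_-$. For small $\varrho$, downward induction on $l$ proves (13).

Let $\Psi=z_{-t}+\Phi_0$. We now fix $\varrho$ so small that, for every $i\le R$,
$$\|L_0\|\le1,\qquad\sup_{\|\xi\|\le3}\|D\Psi(\xi)-L_0\|\le\tfrac{\kappa_0}8\|L_0\|. \tag{14}$$

*(c) Late states leave holes:* Let $t'=\lceil(1+\varepsilon)t\rceil$ and $Z=F^{t'}(X)$. We claim the following for small $\rho$: for all $i\le R$, $\|\xi_0\|\le1$ and $h\in[1/R,1]$, there is $\xi\in B_h(\xi_0)$ with
$$\big(z_i+sB_{2\kappa h}(\xi)\big)\cap Z=\emptyset. \tag{15}$$

Suppose that this fails along a sequence $\rho\to0$. By (13) and the Arzelà–Ascoli theorem, we may assume that $i$ is fixed, that $\xi_0,h,L_0$ converge, and that $\Psi$ converges in $C^1$. Denote the limits by $\bar\xi,\bar h,\bar L,\bar\Psi$. They satisfy (14), and $\bar L\neq0$. Since $F^l\circ\Psi=z_{l-t}+\Phi_l$, they also satisfy
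$$\|DF^l(\bar\Psi(\xi))\,D\bar\Psi(\xi)\|\le Ce^{-a_-l}\qquad\text{for all }l\ge0. \tag{16}$$

We find $\xi''\in B_{\bar h/2}(\bar\xi)$ such that $d\circ\bar\Psi>0$ on $B_{\kappa_0\bar h/8}(\xi'')$. If $d\circ\bar\Psi>0$ on $B_{\bar h/4}(\bar\xi)$, take $\xi''=\bar\xi$. Otherwise, choose $\xi'$ in that ball with $\bar\Psi(\xi')\in\Lambda$. Let $e$ be a unit vector with $\|\bar Le\|=\|\bar L\|$, and set
$$v=\tfrac{\bar h}4D\bar\Psi(\xi')e,\qquad\Gamma=\kappa_0\bar h\|\bar L\|.$$
By (14), $\frac7{32}\bar h\|\bar L\|\le\|v\|\le1$. By (16) and porosity, some $\varsigma\in[-1,1]$ satisfies $d(\bar\Psi(\xi')+\varsigma v)\ge\frac7{32}\Gamma$.

Take $\xi''=\xi'+\varsigma\bar he/4$. By (14), $\|\bar\Psi(\xi'')-\bar\Psi(\xi')-\varsigma v\|\le\frac2{32}\Gamma$, so $d(\bar\Psi(\xi''))\ge\frac{10}{64}\Gamma$. Since $\mathrm{lip}(\bar\Psi)\le\frac98\|\bar L\|$, we get $d\circ\bar\Psi\ge\Gamma/64$ on $B_{\kappa_0\bar h/8}(\xi'')$, as required.

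On the other hand, if $z_i+s\xi\in Z$, injectivity of $F$ gives $\Psi(\xi)\in F^{t'-t-i}(X)$. Hence
$$d(\Psi(\xi))\le M\beta^{\varepsilon t-R}\,\mathrm{diam}X\to0.$$
Far along the sequence, the ball $B_{\kappa_0\bar h/8}(\xi'')$ contains no such $\xi$. Since $2\kappa<\kappa_0/8$, the point $\xi''$ then satisfies (15), a contradiction.

*(d) Counting visits:* Let
$$O=\Big(\bigcup_{i=0}^R\mathrm{int}\,B_{3s}(z_i)\Big)\setminus Z,\qquad W=\min\{3s,\mathrm{dist}(\cdot,\mathbb R^n\setminus O)\}.$$
Since $\Lambda\subset Z$, we have $W\le d$, and (15) gives (8). Also $s=e^{-at+o(t)}$, so $R\rho\le s\le\rho^{1-3\varepsilon}$ and $B_s(z_0)\subset X$ for small $\rho$. Thus $W$ is a gap function.

Every demonstration lies in $Z$ from time $t'$ on, so it can visit $O$ only before then. Near $\Lambda$, the function $\log|\det DG|$ is Lipschitz, and $\sum_l\sup\|\Phi_l\|\le C$ by (13). Hence, on $B_{3s}(z_i)$ and for $k\le t$,
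$$|\det DG^k|\le C|\det DG^k(z_i)|\le Ce^{(J+\varepsilon)k}.$$
For $t<k<t'$, on $B_{3s}(z_i)\cap F^k(X)$, the remaining steps contribute a factor at most $e^{g_1\varepsilon t}$, where $g_1=(\log\max_{F(X)}|\det DG|)_+$. Changing variables and summing over $k\le T$ gives
$$v_T(O)\le Cts^n\exp\big(J_+\min\{T,t\}+(1+g_1)\varepsilon t\big).$$
Since $t\le\log(1/\rho)/a$ and $a>b$, this proves Lemma IV.3 with $C_F=3n+1+(1+g_1)/b$.

*(e) Proof of Theorem IV.4:* Take $R$ from Lemma IV.2, and choose $\mu$ with $D_\mu(\tau)>D(\tau)-\varepsilon/2$. Apply Lemma IV.3 with a parameter $\varepsilon'<1/4$ such that $(C_F+6)\varepsilon'\le\varepsilon/4$. Then $Nv\le\rho^{\varepsilon/4}$ when $\sigma=0$, and $Nvs^2\le\rho^{\varepsilon/4}$ when $\sigma>0$. For small $\rho$, Lemma IV.2 bounds the probability of success by $q$. The drift it provides has Lipschitz constant at most $24/\kappa=480/\kappa_0$. $\blacksquare$

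### F. Proof of Theorem V.1

Assumption II.1 gives $0<|\omega_i|<1$ for all $i$. Let $a=-\log|\omega_n|$ and $J=-\log|\det A|$, so that $J=(n-D)a>0$. The Jordan form gives $\|A^{-t}\|\asymp(1+t)^\nu e^{at}$. For $h\le1/2$, let $t(h)=\max\{t:\|A^{-t}\|\le1/h\}$. Then $e^{-at(h)}\asymp h\log^\nu(1/h)$, and therefore
$$h^ne^{J\min\{T,t(h)\}}\asymp1/Q(h,T). \tag{17}$$

We use Hartman's theorem [18]: a $C^2$ map fixing the origin, whose derivative has all eigenvalues of modulus in $(0,1)$, is locally $C^1$-conjugate to that derivative. Let $\chi$ be the conjugacy, so that $\chi\circ F=A\chi$. Since $D\chi(0)$ commutes with $A$, we may assume $D\chi(0)=I$.

Choose a small centered ellipsoid $\mathcal E$ with $A\mathcal E\subset\mathcal E$, such that $U=\chi^{-1}(\mathcal E)\subset X$ and $\chi$ is $2$-bi-Lipschitz on $U$. Choose $k_1$ with $F^{k_1}(X)\subset U$.

*(i) Sufficiency:* There are $k_0$ and $h_1>0$ such that $B_{2h}(0)\subset U$ and $A^{-k}B_{4h}(0)\subset\mathcal E$ whenever $h\le h_1$ and $0\le k\le t(h)-k_0$. We may assume $t(h_1)\ge k_0$. Let $\|x\|\le h\le h_1$ and $\eta\le1$. The set $\chi^{-1}A^{-k}\chi(B_{\eta h}(x))\subset X$ has volume at least $ch^ne^{Jk}$, and $F^k$ maps it onto $B_{\eta h}(x)$. Taking $k=\min\{T,t(h)-k_0\}$ and using (17), we get
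$$p_T(B_{\eta h}(x))\ge c/Q(h,T).$$

For each $h=2^j\rho\le h_1$ with $j\ge0$, cover $B_h(0)$ by at most $C$ balls of radius $\eta h$ centered in it. Also cover $X$ by at most $C$ balls of radius $\eta h_1$ centered in $X$. If all these balls are visited, every $x\in X$ is within $4\eta\max\{\|x\|,\rho\}$ of a recorded state. For small $\eta$, (3) and Lemma III.1 then give (6).

The probability that some ball is missed is at most
$$Ce^{-cN}+C\sum_j\exp\big(-cN/Q(2^j\rho,T)\big).$$
We have $Q(2^j\rho,T)\le2^{-jD}Q(\rho,T)$. If $D>0$ and $N\ge Q(\rho,T)$, this probability is thus at most $C\exp(-cN/Q(\rho,T))$. If $D=0$, the same bound holds with an extra factor $\log(1/\rho)$, which counts the terms. This proves (i).

*(ii) Necessity:* Take an eigenvalue $\omega$ of least modulus with a left Jordan chain $v_0,\dots,v_\nu$. Thus $v_0A=\omega v_0$ and $v_jA=\omega v_j+v_{j-1}$, and we normalize $\|v_0\|=1$. From
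$$v_\nu A^{-t}=\sum_{j=0}^\nu\binom{-t}{j}\omega^{-t-j}v_{\nu-j}$$
we obtain, for $t\ge1$ and $\xi\in\mathbb R^n$,
$$\|A^{-t}\xi\|\ge c\,\|A^{-t}\|\,\big(|v_0\xi|-C\|\xi\|/t\big). \tag{18}$$

Controllability gives $v_0B\ne0$. Let $\kappa=\frac14\max_{\|\theta\|\le1}|v_0B\theta|$, where $\theta$ is real, and let $L=24/\kappa$. Take $R$ from Lemma IV.2, and set
$$s=R\rho,\qquad W(x)=\big(\min\{|v_0x|-2\kappa\rho,\;3s-\|x\|\}\big)_+ .$$
Let $\|x\|\le s$ and $h\in[\rho,s]$, and let $\theta$ attain the maximum above. One of the points $x'=x\pm hB\theta$ satisfies $|v_0x'|\ge4\kappa h$, and both satisfy $\|x'\|\le2s$. Hence, for small $\rho$, $W$ is a $(\kappa,R,s)$-gap function with $z_0=0$.

Since $\chi(x)=x+o(\|x\|)$, every $x$ with $W(x)>0$ satisfies $|v_0\chi(x)|\ge\kappa\rho$ and $\|\chi(x)\|\le6R\rho$ when $\rho$ is small. If a demonstration is at such a point at time $k_1+t$, then $A^{-t}\chi(x)\in\mathcal E$. By (18), either $t\le C$ or $\rho\|A^{-t}\|\le C$. Visits to $\{W>0\}$ therefore occur only up to time $t(\rho)+C$.

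The states up to time $k_1$ have bounded densities, and afterwards the motion is conjugate to $A$. A demonstration thus lies in $B_{3s}(0)$ at time $k$ with probability at most $C\rho^ne^{Jk}$. Summing this geometric series and using (17) gives $v_T(\{W>0\})\le C/Q(\rho,T)$. Lemma IV.2, with the last paragraph of its proof, now gives (ii).

*(iii) Exact stabilization:* When $D=\nu=0$, we have $\|A^{\pm t}\|\asymp e^{\mp at}$. Fix $r$ with $B_{2r}(0)\subset\mathcal E$, and a small $\eta>0$. For $N\ge C\log(1/q)$, the initial states are $\eta$-dense in $X$ with probability at least $1-q$.

For $x\ne0$ near the origin, let $t$ be the largest integer with $\|A^{-t}\chi(x)\|\le r$. Maximality gives $e^{-at}\le C\|x\|$. Take an initial state $x'$ within $\eta$ of $\chi^{-1}(A^{-t}\chi(x))$. It lies in $U$ when $\eta$ is small, and
$$\|F^t(x')-x\|\le4\eta\|A^t\|\le C\eta\|x\|.$$
Away from the origin, the initial states themselves give a bound of the same form. By (3) and continuity at the origin, $\|\widehat\pi(x)-\pi^*(x)\|\le2\alpha C\eta\|x\|$ on all of $X$, with $C$ independent of $\eta$. For small $\eta$, Lemma III.1 with $w=\alpha\zeta$ gives (6) with $\rho=0$. $\blacksquare$
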